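# When Is Constant Curvature The Worst Control Of Surface Shape?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph with fixed boundary can be steered by prescribing its mean curvature, provided that every admissible control produces a graph. For measurable controls this has so far been ensured by making the admissible set small. We ask how large it can be when the boundary data vanish. On every bounded $C^{1,1}$ domain in dimension $n=2,3,4$, we prove that if the constant curvature $\theta>0$ has a Lipschitz solution, then so does every measurable $u$ with $0\le u\le\theta$, and its Lipschitz constant is no larger. On the disc the same holds for $|u|\le\theta$. Both ranges of dimensions are optimal. On the unit ball of $\mathbb R^n$, $n\ge3$, where all constants in $(-n,n)$ are admissible, we construct a continuous $u$ with $n-5<u<n$ that has no solution in $W^1_1$. Its relaxed problem has a continuum of discontinuous minimizers. Finally, the largest admissible $L^\infty$ radius on the unit ball grows like $\sqrt n$ rather than $n$.

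## Introduction

Motivated by the assembly of particles on curved interfaces, Antil and Walker [3] proposed to control the shape of a surface through its mean curvature. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded $C^{1,1}$ domain, and let $B$ be the open unit ball. We write $W^k_p$ for Sobolev spaces, $\mathring W^1_p$ for the subspace with zero trace, and $\mathcal Q(y)=(1+|\nabla y|^2)^{1/2}$. The problem is

$$\inf\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2\quad\text{over }u\in U_{ad},\tag{1}$$

subject to

$$\mathcal H(y):=-\operatorname{div}\frac{\nabla y}{\mathcal Q(y)}=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{2}$$

We take zero boundary data throughout, as in most examples of [3]. Some restriction is needed, since for general data even $u=0$ may have no solution [10]. A weak solution of (2) is called a *state*, and a Lipschitz one a *strong state*.

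In [3], $U_{ad}$ is a ball in $L^p(\Omega)$, $p>n$, whose radius $\theta$ is small and unspecified. This leads to our question. *How large can $\theta$ be, and is the constant control the first to fail?* Define

$$\begin{aligned}
\theta_c(\Omega)&=\sup\{\theta:\text{ the constant }\theta\text{ has a strong state}\},\\
\theta_+(\Omega)&=\sup\{\theta:\text{ every measurable }0\le u\le\theta\text{ has a strong state}\},\\
\theta_p(\Omega)&=\sup\{\theta:\text{ every }u\text{ with }\|u\|_{L^p(\Omega)}\le\theta\text{ has a strong state}\},\quad n<p\le\infty.
\end{aligned}$$

Clearly $\theta_+\le\theta_c$ and $\theta_p\le|\Omega|^{1/p}\theta_c$. Integrating (2) gives the necessary condition $|\int_\Omega u|<|\partial\Omega|$ for a strong state. Together with the spherical caps, this shows that $\theta_c(B)=n$.

For Lipschitz controls the question has a classical answer in every dimension. The states of $\pm\theta$ are barriers, and the gradient estimates of [12] and [7, Chapters 15–16] give a strong state whenever $|u|\le\theta$. See [18, 15, 4] for existence theorems with constant or differentiable curvature. These estimates involve $\|\nabla u\|_{L^\infty}$, which is unbounded on $U_{ad}$.

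For rough $u$, the results we know are of two kinds. Perturbative arguments give strong states for small data [1, 3, 19]. Variational arguments reach the isoperimetric threshold [6, 13], but give only functions of bounded variation. Regularity of the graph as a hypersurface [5] does not close this gap, because it permits vertical tangent planes. We know of no earlier determination of $\theta_+$ or $\theta_p$ for any bounded domain with $n\geq2$.

The answer depends on the dimension.

1. If $n\le4$, then $\theta_+(\Omega)=\theta_c(\Omega)$ for every $\Omega$. Moreover, among the controls $0\le u\le\theta$, the constant $\theta$ has the steepest state (Theorem 2.1).
2. On the disc the same holds for controls of either sign, so $\theta_\infty(B)=2$ when $n=2$ (Theorem 2.1).
3. On the ball there are no other cases of equality. We have $\theta_+(B)<n$ for all $n\ge5$, and $\theta_p(B)<n|B|^{1/p}$ unless $(n,p)=(2,\infty)$. The failure occurs for a continuous control that has no state at all (Theorem 3.1).
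4. For all $n\geq 2$ we have $\sqrt{2n-1}\le\theta_\infty(B)\le2\sqrt{2n+6}$ (Theorem 3.5).

The positive results use two known tools. One is the maximum principle of Serrin [17] and Payne and Philippin [16] for graphs of constant mean curvature. The other is the doubling of variables, as in [7, Section 3.4] and [9], in the sharp form developed by Andrews and Clutterbuck [2]. Our observation is that both produce circular arcs, of radii $n/\theta$ and $4/\operatorname{osc}u$ respectively, and that the arcs can be matched without loss when $n\operatorname{osc}u\le4\theta$.

For the negative results, we dent a cap near its rim until it becomes vertical at an interior point. Jumps caused by rough data are not new in themselves, and nonuniqueness for discontinuous boundary data is classical [8, Chapter 15]. The point here is that both occur with zero boundary data and a continuous curvature taking values in $(n-5,n)$.

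## 1. The State Equation

### 1.1. Weak Solution

Let $G(\xi)=\xi/\sqrt{1+|\xi|^2}$ and

$$A(\xi)=DG(\xi)=\frac1{\sqrt{1+|\xi|^2}}\Big(I-\frac{\xi\xi^T}{1+|\xi|^2}\Big),$$

so that $\mathcal H(y)=-A(\nabla y):D^2y$. A state of $u\in L^n(\Omega)$ is a function $y\in\mathring W^1_1(\Omega)$ such that

$$\int_\Omega G(\nabla y)\cdot\nabla w=\int_\Omega uw\qquad\text{for all }w\in\mathring W^1_1(\Omega).$$

**Lemma 1.1** (comparison). *Let $D$ be a bounded open set. Suppose that $y_i\in W^1_1(D)$ solve $\mathcal H(y_i)=u_i\in L^n(D)$ weakly, that $u_1\le u_2$, and that $(y_1-y_2)_+\in\mathring W^1_1(D)$. Then $y_1\le y_2$.*

*Proof.* Test the difference of the equations with $(y_1-y_2)_+$. Since $G$ is strictly monotone, the gradient of this function vanishes. ∎

In particular, a control $u$ has at most one state, which we denote by $\mathcal S(u)$.

### 1.2. Strong Solution

**Lemma 1.2** (regularity and local solvability). *Let $n<p<\infty$.*

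*(i) A strong state $y$ of $u\in L^\infty(\Omega)$ belongs to $W^2_p(\Omega)$. Its norm is bounded in terms of $p$, $\Omega$, and bounds for $\|u\|_{L^\infty}$ and $\|\nabla y\|_{L^\infty}$. It is smooth in every open set where $u$ is smooth.*

*(ii) The set of $u\in L^p(\Omega)$ that have a state in $W^2_p(\Omega)$ is open, and $\mathcal S$ maps it smoothly into $W^2_p(\Omega)$.*

*Proof.* (i) Modify $G$ for large $|\xi|$ so that its Jacobian is bounded and uniformly positive definite. By [14, Theorem 1], a bounded weak solution of such an equation, with bounded right-hand side and zero data on a $C^{1,1}$ boundary, satisfies a $C^{1,\beta}(\overline\Omega)$ estimate for some $\beta>0$. Difference quotients give $y\in W^2_{2,\mathrm{loc}}$. Thus $y$ solves $-A(\nabla y):D^2y=u$, a linear uniformly elliptic equation with Hölder coefficients. The claims follow from the linear theory [7, Theorems 9.5, 9.13, 9.15, 9.19 and Lemma 9.16].

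(ii) The map $\mathcal H:W^2_p\cap\mathring W^1_p\to L^p$ is smooth. Its derivative $h\mapsto-\operatorname{div}(A(\nabla y)\nabla h)$ is injective, as testing with $h$ shows. It is also a compact perturbation of the isomorphism $h\mapsto-A(\nabla y):D^2h$. Hence it is invertible, and the inverse function theorem applies, as it does at $y=0$ in [3]. ∎

**Lemma 1.3** (continuation). *Let $a\le0\le b$. Suppose that $\|\nabla y\|_{L^\infty}\le M$ whenever $y$ is a strong state of a smooth control with values in $[a,b]$. Then every measurable control with values in $[a,b]$ has a strong state, with the same bound.*

*Proof.* Fix $p\in(n,\infty)$. Let $V$ be the set of controls with values in $[a,b]$ that have a state satisfying $|\nabla y|\le M$. By Lemma 1.2(i) and the compact embedding $W^2_p\subset\subset C^1(\overline\Omega)$, the set $V$ is closed in $L^p$.

If $u$ is smooth with values in $[a,b]$, then $\{s\in[0,1]:su\in V\}$ is closed and contains $0$. It is relatively open by Lemma 1.2(ii) and the hypothesis. Hence $u\in V$. A measurable control is the $L^p$ limit of the mollifications of its zero extension, so it belongs to $V$ too. ∎

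## 2. Slope Estimates

The goal of this section is the following result.

**Theorem 2.1** (extremality of the constant control). *Suppose that the constant $\theta>0$ has a strong state $Y$. Assume that either*

*(i) $2\le n\le4$, $\Omega$ is any bounded $C^{1,1}$ domain, and $U_{ad}=\{u\in L^\infty:0\le u\le\theta\}$; or*

*(ii) $n=2$, $\Omega=B$, and $U_{ad}=\{u\in L^\infty:|u|\le\theta\}$.*

*Then every $u\in U_{ad}$ has a unique state $y$. It belongs to $W^2_p(\Omega)$ for all $p<\infty$, and*

$$\|\nabla y\|_{L^\infty(\Omega)}\le\|\nabla Y\|_{L^\infty(\Omega)}.\tag{3}$$

We first prove two lemmas, both valid in every dimension.

### 2.1. Two Circular Arcs

For $0<d_0<R$, let

$$\Psi(d)=\sqrt{R^2-(d-d_0)^2}-\sqrt{R^2-d_0^2},\qquad0\le d\le2d_0.\tag{4}$$

This is the arc of radius $R$ over the chord $[0,2d_0]$. It satisfies $-\Psi''=(1+\Psi'^2)^{3/2}/R$. For fixed $d_0$ and $d$, the value $\Psi(d)$ is nonincreasing in $R$.

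**Lemma 2.2** (two-point estimate). *Let $0<\ell\le2d_0$, and let $y\in C^2(\Omega)\cap C(\overline\Omega)$ satisfy $\operatorname{osc}_\Omega\mathcal H(y)\le4/R$. For $x,x'\in\overline\Omega$ with $|x-x'|\le\ell$, consider the inequality*

$$y(x)-y(x')\le\Psi(|x-x'|).\tag{5}$$

*Suppose that (5) holds when $|x-x'|=\ell$, and also when one of the points lies on $\partial\Omega$. Then it holds for all such pairs. In particular, $|\nabla y|\le\Psi'(0)$.*

*Proof.* Let $\tilde\Psi\ge\Psi$ be the arc with the same $d_0$ and with radius $\tilde R\in(d_0,R)$. Suppose that $y(x)-y(x')-\tilde\Psi(|x-x'|)$ has a positive maximum over the pairs in question. At a maximum point, both points lie in $\Omega$ and $0<d:=|x-x'|<\ell$.

Put $e=(x-x')/d$ and $q=\tilde\Psi'(d)$. The first order conditions give $\nabla y(x)=\nabla y(x')=qe$. The second order conditions in the directions $(e,-e)$ and $(\eta,\eta)$, with $\eta\perp e$, give

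$$y_{ee}(x)-y_{ee}(x')\le4\tilde\Psi''(d),\qquad y_{\eta\eta}(x)-y_{\eta\eta}(x')\le0.$$

The matrix $A(qe)$ has the eigenvalue $(1+q^2)^{-3/2}$ on $e$ and the eigenvalue $(1+q^2)^{-1/2}$ on $e^\perp$. Therefore

$$\mathcal H(y)(x)-\mathcal H(y)(x')\ge\frac{-4\tilde\Psi''(d)}{(1+q^2)^{3/2}}=\frac4{\tilde R}>\frac4R,$$

which is a contradiction. Letting $\tilde R\uparrow R$ proves (5). ∎

**Lemma 2.3** (height of the constant curvature graph). *Let $Y$ be a strong state of the constant $\theta>0$, and define $\gamma\in(0,\pi/2)$ by $\tan\gamma=\|\nabla Y\|_{L^\infty}$. Then*

$$0\le Y\le\frac n\theta(1-\cos\gamma).\tag{6}$$

*Further, let $\kappa\ge1$ and $R\ge n/(\kappa\theta)$. Suppose that $1-\cos\gamma'=\kappa(1-\cos\gamma)$ for some $\gamma'\in(0,\pi/2)$, and take $d_0=R\sin\gamma'$ in (4). Then*

$$Y(x)\le\Psi(|x-x'|)\qquad\text{for }x\in\overline\Omega,\ x'\in\partial\Omega,\ |x-x'|\le d_0.\tag{7}$$

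*Proof.* We have $Y\ge0$ by Lemma 1.1. Let $\nu=1/\mathcal Q(Y)$. On the graph of $Y$, with second fundamental form $\mathrm{II}$, the standard identities $\Delta Y=-\theta\nu$ and $\Delta\nu=-|\mathrm{II}|^2\nu$ hold. Since $|\mathrm{II}|^2\ge\theta^2/n$, the function $\nu-\theta Y/n$ is superharmonic there, as observed in [17]. It is continuous up to the boundary, where it is at least $\cos\gamma$. Hence

$$1-\nu+\theta Y/n\le1-\cos\gamma,$$

which gives (6). Multiplying this inequality by $\kappa$, and using $\kappa\ge1$ and $\kappa\theta/n\ge1/R$, we obtain

$$\nu\ge\cos\gamma'+Y/R.\tag{8}$$

In particular $Y\le R(1-\cos\gamma')=\Psi(d_0)$. We can therefore write $Y=\Psi(\lambda)$ with a continuous function $\lambda:\overline\Omega\to[0,d_0]$ that vanishes on $\partial\Omega$. The arc satisfies $(1+\Psi'^2)^{-1/2}=\cos\gamma'+\Psi/R$. So (8) says that $|\nabla Y|\le\Psi'(\lambda)$, that is, $|\nabla\lambda|\le1$ wherever $\lambda<d_0$.

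Integrate along the segment to $x$ from a nearest boundary point, stopping if $\lambda$ reaches $d_0$. This gives $\lambda(x)\le\operatorname{dist}(x,\partial\Omega)$, and (7) follows. ∎

### 2.2. Matching The Arcs

**Proposition 2.4** (slope bound in any dimension). *Let $Y$ and $\gamma$ be as in Lemma 2.3. Set $\kappa=\max\{1,n/4\}$ for the class $0\le u\le\theta$, and $\kappa=n$ for the class $|u|\le\theta$. If $\kappa(1-\cos\gamma)<1$, then every measurable control in the class has a strong state $y$, and*

$$1-\frac1{\mathcal Q(y)}\le\kappa(1-\cos\gamma).$$

*Proof.* By Lemma 1.3, it suffices to prove the bound for a strong state $y$ of a smooth control. Take $R=\min\{n,4\}/\theta$ for the first class and $R=2/\theta$ for the second. In both cases $\operatorname{osc}u\le4/R$ and $R\ge n/(\kappa\theta)$. Let $\gamma'$ and $\Psi$ be as in Lemma 2.3.

By comparison, $0\le y\le Y$ in the first case and $|y|\le Y$ in the second. In either case (6) gives

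$$\operatorname{osc}y\le R\kappa(1-\cos\gamma)=\Psi(d_0).$$

Thus (5) holds when $|x-x'|=d_0$. By (7), it also holds when $|x-x'|\le d_0$ and one point lies on $\partial\Omega$. Lemma 2.2 with $\ell=d_0$ yields $|\nabla y|\le\Psi'(0)=\tan\gamma'$, which is the claim. ∎

*Proof of Theorem 2.1.* Uniqueness and regularity come from Lemmas 1.1 and 1.2. Case (i) is Proposition 2.4 with $\kappa=1$.

In case (ii) we use the descending half of the arc as well. Integrating (2) shows that $\theta<2$. With $R=2/\theta$, uniqueness then gives

$$Y(x)=\sqrt{R^2-|x|^2}-\sqrt{R^2-1}.$$

Take $d_0=1$ and $\ell=2$. Let $y$ be a strong state of a smooth control with $|u|\le\theta$, so that $\operatorname{osc}u\le4/R$. If $|x'|=1$, then $\big||x-x'|-1\big|\le|x|$, and hence

$$|y(x)|\le Y(x)\le\Psi(|x-x'|).$$

Two points of $\overline B$ at distance $2$ both lie on $\partial B$. Lemma 2.2 therefore gives $|\nabla y|\le\Psi'(0)=\|\nabla Y\|_{L^\infty}$, and Lemma 1.3 completes the proof. ∎

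**Remark 2.5.** Apply (3) to $u=\theta f$, divide by $\theta$, and let $\theta\to0$, using Lemma 1.2(ii). For $n\le4$ it follows that $f\equiv1$ maximizes $\|\nabla\Delta^{-1}f\|_{L^\infty(\Omega)}$ over $0\le f\le1$, where $\Delta$ is the Dirichlet Laplacian. Sharp gradient bounds for Poisson's equation on the disc were studied by Kalaj [11].

For convex domains, the same method gives an explicit radius for signed controls.

**Proposition 2.6** (convex domains). *Let $n\ge2$, and let $\Omega$ be convex and contained in a slab of width $d_0$. If $|u|\le\theta<2/d_0$, then $u$ has a strong state, and $|\nabla y|/\mathcal Q(y)\le\theta d_0/2$.*

*Proof.* Let $R=2/\theta$ and $\psi(s)=\frac12\Psi(2s)$. If $s(x)$ is affine with $|\nabla s|=1$, then $\mathcal H(\psi(s))=\theta$ on $\{0<s<d_0\}$. Let $y$ be a strong state of a smooth control with $|u|\le\theta$. Comparison in the slab gives $|y|\le\psi(d_0/2)=\frac12\Psi(d_0)$.

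Now let $s$ be the distance to a supporting hyperplane at $x'\in\partial\Omega$. Comparison in $\Omega\cap\{s<d_0/2\}$ gives $|y|\le\psi(s)$ there. Since $\Psi$ is concave and increases on $[0,d_0]$, we get

$$|y(x)|\le\psi\big(\min\{|x-x'|,d_0/2\}\big)\le\Psi(|x-x'|)\qquad\text{for }|x-x'|\le d_0.$$

Apply Lemma 2.2 with $\ell=d_0$, and then Lemma 1.3. ∎

The number $2/d_0$ cannot be increased, because $|\partial\Omega|/|\Omega|\to2/d_0$ along suitable convex domains exhausting the slab.

### 2.3. The Control Problem

**Corollary 2.7** (control without smallness). *Assume the hypotheses of Theorem 2.1. Let $\tan\gamma=\|\nabla Y\|_{L^\infty}$ and $n<p<\infty$.*

*(a) The map $\mathcal S$ is smooth from an $L^p$ neighborhood of $U_{ad}$ into $W^2_p(\Omega)$. If $W^{-1}_2$ carries the norm dual to $\|\nabla\cdot\|_{L^2}$, then*

$$\|\nabla(\mathcal S(u_1)-\mathcal S(u_2))\|_{L^2}\le(\cos\gamma)^{-3}\|u_1-u_2\|_{W^{-1}_2}\qquad\text{for }u_1,u_2\in U_{ad}.$$

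*(b) Problem (1)–(2) has an optimal control for every $y_d\in L^2(\Omega)$ and $\alpha\ge0$.*

*(c) Let $F$ be a Carathéodory function with values in the interval defining $U_{ad}$. Then $\mathcal H(y)=F(x,y,\nabla y)$ has a solution in $W^2_p\cap\mathring W^1_p$.*

*Proof.* Part (a) follows from Lemma 1.2(ii) and the bound $A(\xi)\ge(\cos\gamma)^3I$ for $|\xi|\le\tan\gamma$.

By Lemma 1.2(i), $\mathcal S(U_{ad})$ is relatively compact in $C^1(\overline\Omega)$. We can therefore pass to the limit in (2) along a weakly convergent minimizing sequence. Lower semicontinuity of the cost gives (b).

For (c), apply Schauder's fixed point theorem in $C^1(\overline\Omega)$ to $w\mapsto\mathcal S(F(\cdot,w,\nabla w))$. This map is continuous and has relatively compact range. ∎

## 3. Controls Without A State

Throughout this section $\Omega=B$. The relaxed form of (2) is the minimization of

$$\mathcal F(v)=\int_B\sqrt{1+|Dv|^2}+\int_{\partial B}|v|-\int_Buv\qquad\text{over }v\in BV(B).$$

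**Theorem 3.1** (failure below the constant threshold). *Let $n\ge2$ and $n<p<\infty$. There is $u\in C(\overline B)$ with $\|u\|_{L^p(B)}<n|B|^{1/p}$, and with*

$$n-5<u<n\ \text{ on }\overline B\qquad\text{if }n\ge3,$$

*that has the following properties.*

*(i) The control $u$ has no state in $\mathring W^1_1(B)$.*

*(ii) The functional $\mathcal F$ has a one-parameter family of distinct minimizers. Each is smooth near $\partial B$, vanishes on $\partial B$, and jumps across a hypersurface inside $B$.*

*Consequently, $\theta_+(B)=n$ if and only if $n\le4$. For $n<q\le\infty$, we have $\theta_q(B)=n|B|^{1/q}$ if and only if $(n,q)=(2,\infty)$.*

We construct the surface first and read off the control from it. The proof is completed in Section 3.3.

### 3.1. Setup

Write points of $\mathbb R^{n+1}$ as $(x,t)=(x_1,Z)$, where $Z=(x_2,\dots,x_n,t)$. Consider a spherical cap in $\{t\ge0\}$, smaller than a hemisphere, with boundary $\partial B\times\{0\}$. It has the form $\{|x_1|=f^\circ(Z),\ Z\in\overline D\}$, where $D=\{t>0,\ f^\circ>0\}$.

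**Definition 3.2** (deformed cap). A *deformed cap* $\Sigma$ is obtained by replacing the half $x_1=f^\circ(Z)$ with $x_1=f(Z)$. We require that $f>0$ and $\partial_tf\le0$ in $D$. We also require that $f-f^\circ$ is smooth on $\overline D$, vanishes for $t=0$, and vanishes near $\{f^\circ=0\}$.

Such a $\Sigma$ is a compact smooth hypersurface with boundary $\partial B\times\{0\}$. By monotonicity in $t$, it projects onto $\overline B$, and each fiber of the projection is a point or a segment. Let $N=(N',\nu)$ be its outer unit normal, and let $H=\operatorname{div}_\Sigma N$.

We have $\nu\ge0$, with equality exactly where $\partial_tf=0$. Where $\nu>0$, the surface is locally a graph $t=y(x)$, with $G(\nabla y)=-N'$ and $\mathcal H(y)=H$. The projection carries the measure $\nu\,dA$ to $dx$.

The number $5$ comes from a linear problem in the half-space $\mathbb R^n_+=\{z=(z',z_n):z_n>0\}$. Let $\rho$ be smooth with compact support in $\overline{\mathbb R^n_+}$, and let $\mathcal G\rho$ be the Newtonian potential of its odd extension. Then $-\Delta\mathcal G\rho=\rho$ in $\mathbb R^n_+$, and $\mathcal G\rho$ is smooth up to $\{z_n=0\}$, where it vanishes. The odd extension has mean zero, so

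$$|D^j\mathcal G\rho(z)|\le C(1+|z|)^{1-n-j},\qquad j=0,1,2.\tag{9}$$

If $\rho\ge0$, then $\mathcal G\rho\ge0$ in $\mathbb R^n_+$, and hence $\partial_n\mathcal G\rho\ge0$ on $\{z_n=0\}$.

**Lemma 3.3** (a source that reverses the slope). *Let $L=5$ if $n\ge3$, and let $L$ be a sufficiently large constant if $n=2$. There is $\rho_0\in C_c^\infty(\mathbb R^n_+)$ with $0\le\rho_0<L$ and $\partial_n\mathcal G\rho_0(e_n)<-1$.*

*Proof.* Let $P_a(z')=2a|\partial B|^{-1}(|z'|^2+a^2)^{-n/2}$ be the Poisson kernel. If $\rho$ is supported in $\{0<z_n<1\}$, differentiating the potential gives

$$-\partial_n\mathcal G\rho(e_n)=\frac12\int_0^1\!\!\int_{\mathbb R^{n-1}}\big(P_{1-s}(z')-P_{1+s}(z')\big)\rho(z',s)\,dz'\,ds.\tag{10}$$

The kernel is integrable over this slab.

Let $n\ge3$. The Poisson integral of a bounded function of $(z_1,z_2)$ alone equals its Poisson integral in $\mathbb R^3_+$. So the integral of $P_a$ over $\{z_1^2+z_2^2<1\}$ is $1-a/\sqrt{1+a^2}$. For the indicator function of this set, the right-hand side of (10) equals

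$$\frac12\int_0^1\Big(\frac{1+s}{\sqrt{1+(1+s)^2}}-\frac{1-s}{\sqrt{1+(1-s)^2}}\Big)ds=\frac{1+\sqrt5}2-\sqrt2=0.2038\ldots>\frac15.$$

If $n=2$, we use $\{|z_1|<1\}$ instead. Its Poisson measure $\frac2\pi\arctan(1/a)$ is strictly decreasing in $a$, so the right-hand side of (10) is positive.

In both cases, approximate $L$ times the indicator almost everywhere by smooth functions with values in $[0,L)$ and compact support in the slab. Dominated convergence gives the claim. ∎

### 3.2. A Vertical Tangent Plane

**Proposition 3.4** (dented cap). *Let $L$ be as in Lemma 3.3, and let $n<p<\infty$. There is a deformed cap for which $\{\partial_tf=0\}$ is a nonempty compact subset of $D$, and*

$$n-L<H<n\ \text{ on }\Sigma,\qquad\int_\Sigma|H|^p\nu\,dA<n^p|B|.\tag{11}$$

*Proof.* The proof has three steps.

$\boxed{1}$ *The profile.* Let $\varepsilon_n>0$ be a dimensional constant, to be fixed in Step 2. For a function $k$, put

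$$E_k(z)=\sum_{j=0}^2(1+|z|)^j|D^jk(z)|.$$

Let $k_0=\mathcal G\rho_0$ and $\delta_0=-\inf(z_n+\partial_nk_0)$. Then $\delta_0>0$ by Lemma 3.3. By (9), we can choose $R_0>\delta_0$ such that $\sup_{|z|\ge R_0}E_{k_0}<\min\{1,\varepsilon_n\delta_0^2\}$.

Take a smooth compactly supported $\rho_1\ge0$ that equals $1$ for $|z|\le R_0$. Set

$$\rho=\rho_0+\eta\rho_1,\qquad k=\mathcal G\rho,\qquad\delta=-\inf(z_n+\partial_nk).$$

By continuity and (9), we can fix $\eta>0$ so small that

$$\max\rho<L,\qquad0<\delta<R_0,\qquad\sup_{|z|\ge R_0}E_k<\min\{1,\varepsilon_n\delta^2\}.\tag{12}$$

The function $z_n+\delta+\partial_nk$ is nonnegative. Its zero set is a nonempty compact subset of $\mathbb R^n_+$, because $\partial_nk$ tends to zero at infinity and is nonnegative on the boundary.

$\boxed{2}$ *The curvature.* Let $r>0$ be small. We deform the part $t\ge\delta r$ of the unit sphere, and normalize its boundary in Step 3. Fix a cutoff $\chi\in C_c^\infty(\{|Z|<1/2\})$ that equals $1$ for $|Z|\le1/4$. Put

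$$z=Z/r-\delta e_n,\qquad h(Z)=r^2\chi(Z)k(z),\qquad f(Z)=\sqrt{1-|Z|^2-2h(Z)}.$$

Since $h=0$ for $t=\delta r$, the boundary does not move. The deformed half is a level set of $\frac12(x_1^2+|Z|^2)+h(Z)$. Therefore

$$H=\frac{n+\Delta h}W-\frac{D^2h(\xi,\xi)}{W^3},\qquad\nu=\frac{t+\partial_th}W,\tag{13}$$

where $\xi=Z+\nabla h$ and $W^2=1-2h+2Z\cdot\nabla h+|\nabla h|^2$.

Suppose first that $|z|\le R_0$. Then $h=O(r^2)$, both $Z$ and $\nabla h$ are $O(r)$, and $D^2h=D^2k$. Hence $H=n-\rho+O(r^2)$. Since $\rho\ge\eta$ here, we have $H<n$ for small $r$.

Suppose next that $|z|\ge R_0$ and $|Z|\le1/2$. Put $\ell=r(1+|z|)$ and $m=r^2E_k(z)$. Then $\ell\le1$, and (12) gives $|Z|\le2\ell$ and $m\le r^2\le\ell^2$. Also $\ell\ge1/8$ wherever $\chi\ne1$, and $\chi\rho=\rho$ for small $r$. With constants depending only on $n$ and $\chi$, we obtain

$$|D^jh|\le Cm\ell^{-j}\ \ (j\le2),\qquad|\Delta h+\rho|\le Cm,\qquad|W^2-1|\le Cm,\qquad|\xi|\le C\ell.$$

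So (13) gives $|H-n+\rho|\le C_nm\le C_n\varepsilon_n\delta^2r^2$. We fix $\varepsilon_n=n/(4C_n)$.

Everywhere else $H=n$. Setting $\rho=0$ on the undeformed part, we conclude that

$$n-\rho-O(r^2)\le H\le n\big(1+\tfrac14\delta^2r^2\big)\tag{14}$$

on the whole surface.

For $|Z|\le1/4$ we have $t+\partial_th=r(z_n+\delta+\partial_nk)$. For $|Z|\ge1/4$ we have $t+\partial_th\ge\delta r-O(r^2)>0$. Thus $\partial_tf\le0$, and its zero set is the one found in Step 1.

$\boxed{3}$ *Normalization.* Translate the surface down by $\delta r$ and dilate it by $(1-\delta^2r^2)^{-1/2}$. The result is a deformed cap, and the curvature is multiplied by $(1-\delta^2r^2)^{1/2}$. For small $r$, (12) and (14) give

$$n-L<H\le n\big(1-\tfrac14\delta^2r^2\big).$$

Moreover $H>0$, except possibly on the part where $z\in\operatorname{supp}\rho$. That part has area $O(r^n)$, and $\nu=O(r)$ on it. Hence

$$\int_\Sigma|H|^p\nu\,dA\le n^p|B|\big(1-\tfrac14\delta^2r^2\big)^p+O(r^{n+1}).$$

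Since $n+1>2$, this is less than $n^p|B|$ for small $r$. ∎

### 3.3. A Wall With A Sliding Ledge

*Proof of Theorem 3.1.* We start from Proposition 3.4. The inequalities (11) persist under changes of $f$ that are compactly supported in $D$ and small in $C^2$. We use such changes to open a vertical point into a wall, and then put a ledge on the wall.

$\boxed{1}$ *The wall.* Fix a zero $Z_0$ of $\partial_tf$, and write $Z-Z_0=(w,\tau)\in\mathbb R^{n-1}\times\mathbb R$. Choose $\phi\in C_c^\infty(D)$ with $\partial_\tau\phi=|w|^2+\tau^2$ near the zero set of $\partial_\tau f$. After subtracting a small positive multiple of $\phi$ from $f$, we may assume that $Z_0$ is the only zero.

Since $\partial_\tau f$ has its maximum $0$ at $Z_0$, its gradient vanishes there. Thus

$$f(w,\tau)=f_*(w)+g(w,\tau),\qquad|D^jg|\le C|(w,\tau)|^{3-j}\quad(j\le2)$$

near $Z_0$, where $f_*(w)=f(w,0)$. Let $\omega:[0,\infty)\to[0,1]$ be smooth and nondecreasing, zero exactly on $[0,1]$, and equal to $1$ on $[2,\infty)$. For small $\varepsilon>0$, set

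$$T=\tau\,\omega(|(w,\tau)|/\varepsilon),\qquad\tilde f(w,\tau)=f(w,T).$$

We have $|\nabla T|\le C$ and $|D^2T|\le C/\varepsilon$. The difference $\tilde f-f=g(w,T)-g(w,\tau)$ is supported in $\{|(w,\tau)|\le2\varepsilon\}$, so its $C^2$ norm is $O(\varepsilon)$.

On the ball $K=\{|(w,\tau)|\le\varepsilon\}$ we have $\tilde f=f_*(w)$. Outside $K$ we have $\partial_\tau T\ge\omega>0$ and $(w,T)\ne0$, so $\partial_\tau\tilde f<0$ there.

$\boxed{2}$ *The ledge.* Choose three smooth functions:

- $\zeta(w)\ge0$, positive exactly for $|w|<\varepsilon/2$;
- $\beta(\tau)$, equal to $0$ for $\tau\le-\varepsilon/8$ and to $1$ for $\tau\ge\varepsilon/8$, with $\beta'>0$ in between;
- $\psi(\tau)\ge0$, equal to $1$ for $\tau\le2\varepsilon$ and to $0$ for $\tau\ge3\varepsilon$.

For $|s|\le\varepsilon/8$, define

$$f_s(w,\tau)=\tilde f(w,\tau)-\varepsilon'\zeta(w)\beta(\tau-s)\psi(\tau).$$

The support of $\zeta\psi'$ is compact and disjoint from $K$. So, for small $\varepsilon'>0$ and all $s$, we have $\partial_\tau f_s<0$ outside $K$. On $K$,

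$$f_s(w,\tau)=f_*(w)-\varepsilon'\zeta(w)\beta(\tau-s),\tag{15}$$

which is nonincreasing in $\tau$. For small $\varepsilon$ and $\varepsilon'$, we obtain deformed caps $\Sigma_s$ that satisfy (11).

$\boxed{3}$ *The control.* Every vertical segment in $\Sigma_s$ lies in the part described by (15). Along it, either $\beta(\tau-s)$ is constant, or $\zeta$ vanishes at $w$ together with all its derivatives. In both cases the first and second derivatives of $f_s$ are constant along the segment.

Hence $H$ and $N$ are constant on the fibers of the projection $\Sigma_s\to\overline B$. Since $\Sigma_s$ is compact, they define continuous functions on $\overline B$. We set

$$u(x)=H,\qquad\sigma(x)=-N'.$$

These functions do not depend on $s$. Indeed, $f_s$ depends on $s$ only for $|w|\le\varepsilon/2$ and $|\tau|\le\varepsilon/4$. By (15), near the corresponding points $\Sigma_s$ is a vertical translate of $\Sigma_0$. The asserted bounds on $u$ follow from (11).

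Let $y_s(x)$ be the greatest height of $\Sigma_s$ over $x$. The set $\{\nu=0\}$ projects onto the compact set

$$\Gamma=\{|w|\le\varepsilon,\ x_1=f_*(w)\}\cup\{|w|\le\varepsilon,\ x_1=f_*(w)-\varepsilon'\zeta(w)\}\subset B.$$

In $\overline B\setminus\Gamma$ the function $y_s$ is smooth, with $G(\nabla y_s)=\sigma$ and $-\operatorname{div}\sigma=u$. It vanishes on $\partial B$. In the lens between the two sheets of $\Gamma$ we have $y_s=y_0+s$, so the functions $y_s$ are distinct. For $\varepsilon/2<|w|<\varepsilon$, each $y_s$ jumps by $2\sqrt{\varepsilon^2-|w|^2}$ across $\Gamma$.

$\boxed{4}$ *Minimality.* The $1/j$-neighborhood of $\Gamma$ has volume $O(1/j)$. So there are cutoffs $\eta_j$ vanishing near $\Gamma$, with $\eta_j\to1$ in $L^1$ and $\|\nabla\eta_j\|_{L^1}\le C$. Their gradients tend to zero weakly as measures. Since $\sigma$ is continuous, testing with $\eta_j\varphi$, $\varphi\in C_c^\infty(B)$, shows that $-\operatorname{div}\sigma=u$ in all of $B$.

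By dilation and mollification, $\sigma$ is a uniform limit of smooth fields whose divergences also converge uniformly. Hence

$$\int_Buv=\int_B\sigma\cdot Dv-\int_{\partial B}v\,\sigma\cdot x\qquad\text{for }v\in BV(B).$$

We have $|\sigma|\le1$ and $\sqrt{1+|\xi|^2}-\sigma\cdot\xi\ge\sqrt{1-|\sigma|^2}$, with equality only if $G(\xi)=\sigma$. It follows that

$$\mathcal F(v)\ge\int_B\sqrt{1-|\sigma|^2}\,dx.\tag{16}$$

Apply the divergence theorem in the solid below $\Sigma_s$. It shows that $y_s\in BV(B)$ and that the measure $(-Dy_s,dx)$ is the projection of $N\,dA$. Since $N$ is constant on fibers, the total variation of this measure is the area of $\Sigma_s$. Therefore

$$\mathcal F(y_s)=\int_{\Sigma_s}(1-|\sigma|^2)\,dA=\int_{\Sigma_s}\nu^2\,dA=\int_B\sqrt{1-|\sigma|^2}\,dx.$$

This proves (ii).

$\boxed{5}$ *There is no state.* Suppose that $y$ is a state of $u$. By convexity, it minimizes $\mathcal F$ over $\mathring W^1_1(B)$. Shrinking the support of the zero extension of $y_0$ by a dilation, and then mollifying, gives $v_j\in C_c^\infty(B)$ with $\limsup\mathcal F(v_j)\le\mathcal F(y_0)$. So $y$ gives equality in (16), and $G(\nabla y)=\sigma$ almost everywhere.

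Thus $y-y_0$ is constant on each component of $B\setminus\Gamma$. Near the rim $|w|=\varepsilon$, the two sides of $\Gamma$ lie in the same component, because they can be joined by a path around the rim. Hence $y$ has the same nonzero jump there as $y_0$. This contradicts $y\in W^1_1(B)$ and proves (i).

Finally, $\max|u|<n$ when $n\ge3$, and $u>0$ when $n\ge5$. Together with Theorem 2.1, this gives the last two assertions. ∎

### 3.4. Large Dimension

The gap produced by Theorem 3.1 is small. For signed controls in high dimension, the true gap is much larger.

**Theorem 3.5** (growth of the admissible radius). *For every $n\ge2$,*

$$\sqrt{2n-1}\le\theta_\infty(B)\le2\sqrt{2n+6}.$$

*Proof.* For $\theta<n$, the spherical cap has $\sin\gamma=\theta/n$. The condition $n(1-\cos\gamma)<1$ in Proposition 2.4 is then equivalent to $\theta^2<2n-1$. This proves the lower bound.

For the upper bound, let $\theta>0$ and suppose that $u=\theta\operatorname{sign}x_1$ has a strong state $y$. By uniqueness, $y$ is odd in $x_1$. By Lemmas 1.1 and 1.2, it is nonnegative and smooth in $B\cap\{x_1>0\}$. Write $x=(x_1,\hat x)$, and put

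$$a=(2n+6)^{-1/2},\qquad b^2=1-4a^2,\qquad c=2a/b^2.$$

On the cylinder $\{0\le x_1\le2a,\ |\hat x|\le b\}\subset\overline B$, consider

$$v(x)=\sqrt{a^2-(x_1-a)^2}-\tfrac c2|\hat x|^2.$$

The function $v$ has infinite inward slope at both ends of the cylinder, while $y$ is Lipschitz. So the maximum of $v-y$ is not attained at an end. Since $v(0)=y(0)=0$, this maximum is positive. It is not attained on $|\hat x|=b$ either, because $v\le0\le y$ there.

At the interior maximum we have $\nabla v=\nabla y$ and $D^2v\le D^2y$. Moreover $A_{ii}\le1$ for all $i$, and $A_{11}(\nabla v)\le(1+c^2b^2)(1+v_{x_1}^2)^{-3/2}$. Hence

$$\theta=\mathcal H(y)\le\mathcal H(v)\le\frac{1+c^2b^2}a+(n-1)c=\frac1a+(n+1)c=2\sqrt{2n+6}.\qquad∎$$

## 4. Conclusion and future work

For zero boundary data and $n\le4$, the admissibility of the whole set $\{0\le u\le\theta\}$ is decided by a single constant mean curvature problem, which also supplies the sharp slope bound. The same is true of $\{|u|\le\theta\}$ on the disc. On balls of higher dimension both statements fail, even for continuous controls, and passing to $BV$ does not restore a single-valued control-to-state map.

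Several questions remain. We do not know whether $\theta_\infty(\Omega)=\theta_c(\Omega)$ for every planar domain. Our proof uses the geometry of the disc to handle distant pairs of points, and on other planar domains Proposition 2.4 loses a factor of $2$ in $1-\cos\gamma$. We have also not determined $\theta_p(B)$ for finite $p$, or whether $\theta_\infty(B)/\sqrt n$ converges as $n\to\infty$.
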